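# On subquadratic optimal dispatch for lossless bidirectional storage fleets with partial availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the time needed to dispatch a heterogeneous fleet of storage devices that may charge, discharge and charge one another within their availability windows. Devices are lossless, time is divided into $T$ equal slots, areas are linked by a transport network with linear costs, and the data are polynomially bounded integers. For $N$ windows, the usual flow model has up to $NT$ vertices. We give a deterministic algorithm that runs in time $O(n^{15/8+\alpha})$, where $n$ is the input size and $\alpha>0$ is any constant. It decides feasibility and finds the optimal cost exactly, and it returns an implicit schedule of any inverse-polynomial accuracy. The exponent $15/8$ falls to $5/3$ if every bidirectional device has equal charging and discharging ratings. It falls to $3/2$ if, in addition, the windows of these devices last at most a fixed multiple of their full discharge time. The bounds are asymptotic.

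## I. Introduction

Electric vehicles and small batteries can support a power system in both directions, but only while they are connected. An aggregator must decide whether a requested profile can be followed, at what cost, and by which devices. The fleet is described by a few numbers per device and the request by one number per time slot. A schedule has one entry for every pair of device and slot. This raises the question of whether exact optimisation must pay for all these pairs.

For fleets that only discharge and are always available, giving priority to the longest remaining discharge time is optimal [2], [3]. Angeli, Dong and Strbac [1] carry this policy over to availability windows through a fixed-point construction. They characterize the feasible profiles, minimize unserved energy and maximize time-to-failure. Their measured running time grows roughly as $N^4$, and they leave bidirectional transfers and multiple areas open.

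Exact aggregate models for unidirectional fleets are developed in [4], [5]. Lossless bidirectional fleets are described by generalized polymatroids [6], with exponentially many inequalities in general. Compact sufficient conditions are also available [7]. As in Horn's treatment of preemptive scheduling [8], the lossless problem is a minimum-cost flow. Modern flow algorithms [9], [10] solve it in time close to $NT$, the size of the network. We know of no earlier exact method for bidirectional fleets that is polynomially faster when $N$ and $T$ are comparable.

The present paper gives such a method. Its contributions are the following.

- It solves lossless bidirectional multi-area dispatch in subquadratic time, on a uniform time grid with polynomially bounded integer data. Ratings, capacities, energy levels and windows may all differ between devices (Theorem 1).
- It approximates minimum-cost circulations, within a polylogarithmic factor, in networks built from repeated series-parallel components nested to constant depth. The time is almost linear in the description of the network (Theorem 2).
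- It shows how to keep a fleet schedule in such a compressed form while improving it to high accuracy (Theorem 3).

Several tools are borrowed. That polytopes add linearly on suitable cones of right-hand sides is classical [13], and additive device parameters are used for aggregation in [5]. Optimising repeatedly over an approximation of the residual polytope follows Axiotis et al. [12]. Hierarchical descriptions of graphs are studied in [17]. Appendix B adapts the potential reduction method of [9], with penalties in the spirit of [14], and uses the data structure of [11].

## II. Problem formulation and preliminary results

### A. System description and objectives

Let $\mathcal T=\{1,\dots,T\}$ be a set of slots of unit length. Device $j$ lies in area $a(j)\in\{1,\dots,M\}$. It has capacity $C_j$, charging rating $P_j^c$ and discharging rating $P_j^d$. Its availability set $\mathcal A_j\subseteq\mathcal T$ is a non-empty union of disjoint intervals, called windows. Let $N$ be the total number of windows.

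Given initial and required final energies $E_j(0),E_j^f\in[0,C_j]$, the delivered power $u_j$ must fulfil

$$-P_j^c\le u_j(t)\le P_j^d,\qquad u_j(t)=0\ \text{ for } t\notin\mathcal A_j, \tag{1}$$

$$E_j(t)=E_j(t-1)-u_j(t)\in[0,C_j],\qquad E_j(T)\ge E_j^f. \tag{2}$$

The grid is a directed graph on the pairs $(a,t)$ and a reference vertex $o$. Its arcs represent lines, generators, load shedding or spillage. Arc $e$ carries $g_e\in[0,\bar g_e]$ at unit cost $w_e$. Write $\partial g$ for net inflow. The dispatch problem is

$$\min\ w^\top g\quad\text{subject to (1), (2) and}\quad \partial g(a,t)+\sum_{j:\,a(j)=a}u_j(t)=d_a(t)\quad\forall\,a,t. \tag{3}$$

Let $G$ be $MT$ plus the number of grid arcs, and put $n=N+G$. We distinguish four cases by an integer $k$.

| $k$ | Assumption on every device |
|---|---|
| 8 | None |
| 3 | $P_j^c=P_j^d$ or $P_j^cP_j^d=0$ |
| 2 | As for $k=3$, and each window has length $O(C_j/P_j^d)$ if $P_j^cP_j^d>0$ |
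| 1 | $P_j^cP_j^d=0$ |

**Theorem 1.** *Fix $\alpha,c>0$. Suppose that the data of (3) are integers of magnitude at most $n^c$, and let $\varepsilon\ge n^{-c}$. There is a deterministic algorithm with running time*

$$O\Big(n^\alpha\big(G+N+T\,M^{1/k}N^{1-1/k}\big)\Big) \tag{4}$$

*that decides whether (3) is feasible. If it is, the algorithm returns the exact optimal cost. It also returns grid flows and a data structure giving any $u_j(t)$ in polylogarithmic time. This schedule satisfies (1) and the grid capacities exactly, satisfies the energy bounds and balance equations within $\varepsilon$, and costs at most the optimum plus $\varepsilon$.*

The bound (4) is always $O(n^{2-1/k+\alpha})$. Below, hidden constants may depend on $\alpha$ and $c$. All input numbers and tolerances of the subroutines are rationals with $O(\log n)$ bits.

### B. Trajectories on an interval

Consider one device on $\ell$ consecutive available slots. For $\theta=(P^c,P^d,C)$ and $z=(\theta,x,y)$, define

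$$Q_\ell(\theta)=\{E\in[0,C]^{\{0,\dots,\ell\}}:\ -P^d\le E(t)-E(t-1)\le P^c\ \ \forall\,t\},$$

$$F_\ell(z)=\{E\in Q_\ell(\theta):\ E(0)=x,\ E(\ell)=y\}.$$

Call $z$ *admissible* if $F_\ell(z)\neq\emptyset$. By linear interpolation, this means that $x,y\in[0,C]$ and $-\ell P^d\le y-x\le\ell P^c$. Put

$$\underline E(t)=\max\{0,\ x-tP^d,\ y-(\ell-t)P^c\},\qquad \overline E(t)=\min\{C,\ x+tP^c,\ y+(\ell-t)P^d\}.$$

**Lemma 1.** *Let $z$ be admissible. Suppose that $\tilde E$ obeys the power limits and violates each other constraint of $F_\ell(z)$ by at most $\delta$. Then $\min\{\overline E,\max\{\underline E,\tilde E\}\}$ belongs to $F_\ell(z)$ and differs from $\tilde E$ by at most $\delta$ at every time.*

*Proof.* Every member of $F_\ell(z)$ lies between $\underline E$ and $\overline E$. Hence $\underline E\le\overline E$, and both have endpoints $x,y$. Pointwise maxima and minima preserve the power limits. Finally, the hypotheses give $\underline E-\delta\le\tilde E\le\overline E+\delta$. ∎

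### C. Equivalent prototype devices

Say that $\theta$ is in *regime $k$* for length $\ell$ under the following conditions:

- for $k=8$, always;
- for $k=3$, if $P^c=P^d$ or $P^cP^d=0$;
- for $k=2$, if moreover $C\ge3\ell\max\{P^c,P^d\}$;
- for $k=1$, if it is in regime 2 and $P^cP^d=0$.

Regimes are preserved by scaling $\theta$ and by shortening the interval.

**Lemma 2.** *There is a set of $O(\ell^k)$ admissible integer vectors $\zeta_\tau=(\theta_\tau,x_\tau,y_\tau)$ in regime $k$, with entries at most $O(\ell^4)$, such that the following holds. Every admissible $z=(\theta,x,y)$ in regime $k$ has a decomposition $z=\sum_\tau\lambda_\tau\zeta_\tau$, with $\lambda\ge0$ and at most ten nonzero terms, for which*

$$F_\ell(z)=\sum_\tau\lambda_\tau F_\ell(\zeta_\tau),\qquad Q_\ell(\theta)=\sum_\tau\lambda_\tau Q_\ell(\theta_\tau). \tag{5}$$

*It can be computed in time polynomial in $\log\ell$ and the bit length of $z$.*

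The sums in (5) are Minkowski sums. We call the $\zeta_\tau$ *prototypes*. The proof is in Appendix A.

### D. Encoded schedules

A *block* is an interval whose length $\ell\le T$ is a power of two, together with $\nu$ devices available throughout it. If $\ell>1$, they are required to be in regime $k$. The *terminals* of the block are its slots and two *ports*, left and right, for each device.

Trajectories $E_j\in Q_\ell(\theta_j)$ deliver $-E_j(0)$ to the left port of $j$ and $E_j(\ell)$ to its right port. To slot $t$ they deliver the aggregate power $\sum_j(E_j(t-1)-E_j(t))$. These numbers form the *boundary vector*. Let $Z$ be the polytope of all boundary vectors of the block.

Fix a power of two $B\ge2$ with $B=\Theta(n^{\alpha/2})$. The *children* of an interval of length $\ell>1$ are its $\min\{B,\ell\}$ equal parts. Its *height* is the number of subdivisions needed to reach single slots. Heights are $O(1/\alpha)$, hence constant.

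An *encoding* of a block consists of admissible vectors $z_j=(\theta_j,x_j,y_j)$ and, if $\ell>1$, the following data.

1. There are $O(\ell^k)$ virtual devices $z'_\tau=(\theta'_\tau,x'_\tau,y'_\tau)$. Each $j$ has at most ten nonzero coefficients $\mu_{j\tau}\ge0$, with
$$z_j=\sum_\tau\mu_{j\tau}z'_\tau,\qquad Q_\ell(\theta_j)=\sum_\tau\mu_{j\tau}Q_\ell(\theta'_\tau). \tag{6}$$
2. On each child there is an encoding of the block formed by the virtual devices. Their energies agree where consecutive children meet, and equal $x'_\tau$ and $y'_\tau$ at the two ends.

An encoding determines trajectories $E_j\in F_\ell(z_j)$. Concatenate the trajectories of virtual device $\tau$ over the children to obtain $E'_\tau$, and set $E_j=\sum_\tau\mu_{j\tau}E'_\tau$.

By induction on the height, an encoding has size $O(\nu+B\ell^k)$, and each $E_j(t)$ is a sum of $O(1)$ products of stored numbers. Passing the total weight of each virtual device down the hierarchy gives the aggregate power, to any inverse-polynomial accuracy, in time nearly linear in this size.

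## III. Discussion and interpretations

### A. The effect of charging

In the feasibility criterion of [1], what a device can deliver on a set of times depends only on how much of the set lies in its window. This fails once recharging is allowed. A full device with $P^c=P^d=C=1$ can deliver two units on the slots $\{1,3\}$, but only one on $\{1,2\}$. The flow model therefore keeps a separate vertex for each device and slot. It is these internal states that an encoding compresses.

### B. The role of prototypes

For $P^c=P^d=1$ and $\ell=4$, an instance of Lemma 2 in the coordinates $(C,x,y)$ is

$$(2.7,\,1.2,\,0.5)=0.3\,(2,1,0)+0.2\,(3,1,0)+0.3\,(3,1,1)+0.2\,(3,2,1).$$

Applying the lemma once to whole windows gives little, since there can be of order $T^{k+2}$ pairs of window and prototype. Short intervals have far fewer prototypes. However, the energies at their ends are decision variables, so the decomposition depends on the unknown solution.

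The algorithm alternates between two steps. It improves an encoded schedule, allowing devices that share a prototype to move apart. It then discards the encoding and builds a new one from the improved boundary vector. The second step keeps the description from growing.

## IV. Improvement of encoded schedules

Fix a set of *shared* vertices. A *template* is a capacitated directed network with two ports $L,R$. At depth zero, it consists of one private vertex joined in both directions to $L$, to $R$ and to one shared vertex. A deeper template is a series or parallel composition of scaled copies of templates of smaller depth. Scaling multiplies all capacities. Every copy has its own private vertices and uses the same shared vertices.

A *nested network* is an explicit directed graph with capacities and costs, to which scaled copies of templates are attached. The explicit graph contains the shared vertices, and ports are attached to its other vertices. Arcs inside templates cost nothing. The *size* counts the explicit graph, the attachments and each template definition once. Flows are flows in the fully expanded network.

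**Lemma 3.** *An encoding with boundary vector $v$ yields a nested network of proportional size and constant depth with the following property. Its feasible flows that are balanced away from the terminals deliver exactly the vectors in $Z-v$.*

*Proof.* The slots are the shared vertices. For a device on a single slot $t$, take a private vertex $p$ and these capacities:

| $L\to p$ | $p\to L$ | $p\to R$ | $R\to p$ | $t\to p$ | $p\to t$ |
|---|---|---|---|---|---|
| $C-x$ | $x$ | $C-y$ | $y$ | $P^c+x-y$ | $P^d-x+y$ |

Its net flows are exactly the permitted changes of the two energies and of the power. For a virtual device, compose its templates on the children in series. Balance at a junction says that the changed energies still agree there. For device $j$, compose the templates of the virtual devices in parallel, with scales $\mu_{j\tau}$. By (6), this gives exactly the permitted changes for $j$. Attach each device at its ports. ∎

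**Theorem 2.** *Consider a nested network of size $m$ and constant depth, whose numbers have $O(\log m)$ bits. Let $\mathrm{OPT}\le0$ be the least cost of a feasible circulation, and let $\eta\ge m^{-O(1)}$. In deterministic time $m^{1+o(1)}$ one can compute, to within $\eta$ on every explicit arc, a feasible circulation of cost at most $\mathrm{OPT}/K+\eta$, where $K=\log^{O(1)}m$.*

The proof replaces many copies of a template by a few larger ones, and forces the flow through each large copy to be spread over enough of the originals.

A *splitter of order $r$* is a vertex with one *trunk* arc and $q\ge r$ *branch* arcs. Either the trunk enters and the branches leave, or the reverse. These arcs cost nothing, and no arc touches two splitters. A flow is *$\sigma$-spread* if it is balanced at every splitter and each branch carries at most $\sigma/r$ times the flow of its trunk. The *imbalance* of a flow $f$ is $\|\partial f\|_1$.

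**Lemma 4.** *Consider an explicit network with splitters and $m$ arcs. Let its numbers, and given $\Gamma,\eta>0$, have $O(\log m)$ bits. In deterministic time $m^{1+o(1)}$ one can do one of the following:*

1. *certify that no feasible 1-spread circulation has cost at most $-\Gamma$;*
2. *find a 9-spread flow within the capacities, with imbalance at most $\eta$ and cost at most $-\Gamma/K_0+\eta$, where $K_0=O(\log m)$.*

Lemma 4 is proved in Appendix B.

*Proof of Theorem 2.*

i) *Construction.* Take all attached copies of templates of the largest depth. Round their scales up to powers of two, and group copies with the same template and scale. Consider a group of $q$ copies of a scaled template $H$, attached at $L_i,R_i$ for $i=1,\dots,q$. Replace it by the following objects.

- (a) Add arcs $L_i\to R_i$ and $R_i\to L_i$. Their capacities are between one and two times the corresponding maximum flows in $H$ that avoid the shared vertices. These values are computed recursively, by minima for series and sums for parallel composition.
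- (b) Add one copy of $qH$, attached to two new vertices.
- (c) For each power of two $r\le q$, each of the two ports and each of the two orientations, add a copy of $rH$ attached to two new vertices, and a splitter of order $r$. Its trunk is joined to the chosen port of this copy. Its branches are joined to the corresponding vertices $L_1,\dots,L_q$ or $R_1,\dots,R_q$. Their capacities are too large to bind.

Unfold the copies in (b) and (c) by one level, and repeat until the network is explicit. Each template is processed once and occurs at $O(\log m)$ rounded scales. It is therefore unfolded $O(\log^2m)$ times. The final network has size $m\log^{O(1)}m$.

ii) *No circulation is lost.* We show that a feasible 1-spread circulation survives the replacement of a group, with its values on all other arcs unchanged.

In each of the $q$ copies, decompose the flow into paths and cycles. Cut these at the ports and shared vertices, and discard closed pieces. Pieces from port to port fit on the arcs (a). Pieces between shared vertices, summed over the copies, fit in (b). Four kinds remain, which join a port to the shared vertices in one direction or the other. Consider pieces leaving $L$, the other kinds being symmetric.

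Let $\mathcal K$ be the set of pairs $(\varphi,s)$ such that some feasible flow in $H$ draws $\varphi\ge0$ from $L$, delivers $s$ to the shared vertices and is balanced elsewhere. We must reproduce $(\varphi_1,\dots,\varphi_q,\sum_is_i)$, with $(\varphi_i,s_i)\in\mathcal K$, using the copies (c) for this port and orientation.

Both sets of attainable vectors are polytopes, so it suffices to compare their support functions. Take a direction $(\xi,\pi)$, number the copies so that $\xi_1\ge\dots\ge\xi_q$, and put

$$\psi(a)=\max_{(\varphi,s)\in\mathcal K}\,(a\varphi+\pi^\top s).$$

This function is nonnegative and nondecreasing. Grouping the indices $r\le i<2r$ gives

$$\sum_{i=1}^q\psi(\xi_i)\le\sum_{r=1,2,4,\dots;\ r\le q}r\,\psi(\xi_r).$$

The copy $rH$ attains at least $r\psi(\xi_r)$. It carries $r$ times a maximizer for $\xi_r$, drawn equally through the first $r$ branches. This flow is 1-spread, which proves the claim.

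iii) *Flows can be carried back.* Take a 9-spread flow after a replacement, within $K'$ times the capacities.

Route the flow of each arc (a) through its original copy. Give each original copy a fraction $1/q$ of the flow in (b). From each copy (c), give original copy $i$ the fraction of its flow equal to branch flow $i$ divided by trunk flow. Use $1/q$ if the trunk carries nothing. These fractions sum to one and are at most $9/r$.

Each original copy is then within $O(K'\log m)$ times its capacities. All other arcs, including those of earlier splitters, are unchanged. The imbalance at a vertex of a new copy is divided among the corresponding original vertices in the same fractions. Hence the total imbalance does not increase. Since the depth is constant, undoing all replacements exceeds the capacities by a factor $K_1=\log^{O(1)}m$ at most.

iv) *Conclusion.* Choose a small inverse-polynomial $\eta'$. Apply Lemma 4 with tolerance $\eta'$ to $\Gamma=\eta',2\eta',4\eta',\dots$, up to a polynomial bound on $|\mathrm{OPT}|$. If no flow is returned, then $|\mathrm{OPT}|<\eta'$ by ii), and the zero circulation suffices.

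Otherwise keep the flow for the largest successful $\Gamma$. By ii), $\Gamma\ge|\mathrm{OPT}|/2$. Output its values on the original explicit arcs, divided by $K_1$. By iii), they extend to a flow within the capacities with imbalance at most $\eta'$. Deleting the paths in a decomposition of this flow leaves a feasible circulation. This changes each arc by at most $\eta'$ and the cost by at most $\eta'\|w\|_1$. The theorem follows with $K=2K_0K_1$. ∎

## V. Optimality of the dispatch procedure

A *block program* consists of an explicit directed graph and of blocks whose terminals are vertices of that graph. Its variables are arc flows $0\le g\le\bar g$ and boundary vectors $v_i\in Z_i$. Given vertex demands $b$ and a weight $\Omega\ge1$, it minimizes

$$J=w^\top g+\Omega\|s\|_1,\qquad s=\partial g+\sum_iv_i-b. \tag{7}$$

We call $s$ the *mismatch*. The size of the program is the size of the graph plus $\sum_i(\nu_i+B\ell_i^k)$. All sizes below are polynomial in $n$.

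**Theorem 3.** *For each fixed height $h$ the following statements hold.*

1. *Consider a block of height at most $h$, admissible vectors $z_j$, a profile $d$ and $\delta>0$. Suppose that some trajectories $E_j\in F_\ell(z_j)$ have aggregate power within $\delta$ of $d$ in the 1-norm. Then an encoding with these $z_j$, and with aggregate power within $n^{c_h}\delta$ of $d$, can be computed in time $(\nu+B\ell^k)n^{o(1)}$. The constant $c_h$ depends only on $h$.*
2. *Consider a block program of size $m$ whose blocks have height at most $h$, and let $\varepsilon>0$. Arc flows and encodings with objective within $\varepsilon$ of the optimum can be computed in time $m\,n^{o(1)}$.*

*Proof.* Statement 1 is immediate for $h=0$, because $z_j$ determines the trajectory. We prove two implications.

i) *Statement 1 at height $h$ implies statement 2 at height $h$.* Start from $g=0$, and from the encodings that statement 1 gives for zero energies and zero profiles. Fix a small dyadic tolerance $\eta$. At each iteration compute the mismatch to within $\eta$, and form a nested network from three parts.

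- Each explicit arc gives a forward arc of capacity $\bar g_e-g_e$ and cost $w_e$, and a reverse arc of capacity $g_e$ and cost $-w_e$.
- Each block gives the network of Lemma 3 on fresh terminals. These are joined to the corresponding vertices by opposite explicit arcs of zero cost and large capacity.
- A new vertex $*$ is joined to each vertex $p$ of the program in both directions, by arcs of cost $\Omega$ and large capacity. A third arc has cost $-\Omega$ and capacity equal to the computed $|s_p|$. It leaves $*$ if $s_p>0$ and enters $*$ otherwise.

Sending a net amount $\Delta$ from $p$ to $*$ has least cost $\Omega(|s_p+\Delta|-|s_p|)$. By Lemma 3, feasible circulations therefore describe exactly the moves to other points of the program. The cheapest circulation describing a move costs the change in $J$, up to $n^{O(1)}\eta$.

Apply Theorem 2, padding the network to size at least $B$. It gives, within $\eta$ per arc, a move to a point $(g^+,v^+)$. Up to $n^{O(1)}\eta$, this move removes a fraction $1/K$ of the optimality gap.

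It remains to encode the new point. Round the computed values to multiples of $\eta$ and clip $g$ to its bounds. For each device, clip $x$ to $[0,C]$, and then clip $y$ to $[0,C]\cap[x-\ell P^d,x+\ell P^c]$. The resulting $z_j$ are admissible, and their energies are within $O(\eta)$ of those of $v^+$.

Apply Lemma 1 to trajectories realizing $v^+$. It shows that the computed profile of each block satisfies the hypothesis of statement 1 with $\delta=O(\nu\ell\eta)$. We thus obtain encodings whose boundary vectors lie in $Z_i$ and are within $n^{O(1)}\eta$ of $v_i^+$. Consequently,

$$J_{\rm new}-J^*\le(1-1/K)(J_{\rm old}-J^*)+n^{c'}\eta,$$

where $c'$ does not depend on $\eta$. Choose $\eta\le\varepsilon n^{-c'-2}$. The initial gap is polynomial, so $O(K\log n)$ iterations suffice. Each takes time $m\,n^{o(1)}$. The rounding keeps bit lengths from growing between iterations.

ii) *Both statements at height $h$ imply statement 1 at height $h+1$.* By Lemma 2, write $z_j=\sum_\tau\lambda_{j\tau}\zeta_\tau$. For each prototype that occurs, put $\Lambda_\tau=\sum_j\lambda_{j\tau}$. By (5) and convexity,

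$$\sum_jF_\ell(z_j)=\sum_\tau F_\ell(\Lambda_\tau\zeta_\tau).$$

Compute a positive dyadic $\tilde\Lambda_\tau$ within $\delta$ of $\Lambda_\tau$. Set $z'_\tau=\tilde\Lambda_\tau\zeta_\tau$ and $\mu_{j\tau}=\lambda_{j\tau}/\tilde\Lambda_\tau$. Then (6) holds exactly. The number of prototypes and their entries are polynomial in $\ell$. Replacing $\Lambda$ by $\tilde\Lambda$, or the reverse, therefore changes any aggregate power by at most $\ell^{O(1)}\delta$. In particular, the virtual devices can follow $d$ within $\ell^{O(1)}\delta$.

Form a block program with no explicit arcs, with $\Omega=1$, and with one block of virtual devices on each child. Identify the right port of each device with its left port in the next child. The demands are $d$ at the slots, $-x'_\tau$ at the first ports, $y'_\tau$ at the last ports and zero elsewhere. The program has size $O(B\ell^k)$ and optimum at most $\ell^{O(1)}\delta$. Solve it within $\delta$ by statement 2.

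For each $\tau$, start at $x'_\tau$ and follow the powers of the returned trajectories across all children. The resulting sequence obeys the power limits. It violates the other constraints of $F_\ell(z'_\tau)$ by at most the total mismatch at the ports of $\tau$. Lemma 1 turns these sequences into members of $F_\ell(z'_\tau)$ whose aggregate power is within $\ell^{O(1)}\delta$ of $d$.

We compute these corrected trajectories only at the ends of the children, using the port values and the formula in Lemma 1. This gives matching admissible vectors on every child. They satisfy the hypothesis of statement 1 for the restriction of $d$, with tolerance $\ell^{O(1)}\delta$.

Encoding the children completes the encoding of the block. After replacing $\tilde\Lambda$ by $\Lambda$, its aggregate power is within $\ell^{O(1)}n^{c_h}\delta$ of $d$. The time is $(\nu+B\ell^k)n^{o(1)}$. Bit lengths grow by a constant factor per level, and so remain $O(\log n)$. ∎

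We can now prove the main result.

*Proof of Theorem 1.*

i) *Blocks.* For a unidirectional device, use the capacity $\max\{C_j,3TP_j^c,3TP_j^d\}$ inside blocks. Its trajectory is monotone, so its true capacity need only be enforced at the end.

Consider an area with $N_a\ge1$ windows. Let $\ell_a$ be the largest power of two not exceeding $\min\{T,N_a^{1/k}\}$. Split each window into $O(T/\ell_a+\log n)$ aligned dyadic intervals of length at most $\ell_a$.

If $k=2$, also require the pieces of a bidirectional device to have length at most $\max\{1,C_j/(3P_j^d)\}$. By the assumption on window lengths, the bound on the number of pieces is unchanged. All pieces longer than one slot are now in regime $k$.

Pieces with the same area and interval form a block. An area has at most $T/\ell$ blocks of length $\ell$, so its blocks have total size

$$O\Big(\frac{N_aT}{\ell_a}+N_a\log n+B\sum_{\ell=1,2,4,\dots,\ell_a}T\ell^{k-1}\Big)=O\Big(\big(N_a+BTN_a^{1-1/k}\big)\log n\Big).$$

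By concavity, the sum of $N_a^{1-1/k}$ over the non-empty areas is at most $M^{1/k}N^{1-1/k}$.

ii) *The program.* Attach the slots to the grid vertices, with demands $d_a(t)$. Identify the adjacent ports of consecutive pieces of each device. Give its first port the demand $-E_j(0)$ and its last port the demand $E_j^f$. Join the last port to $o$ by a zero-cost arc of capacity $C_j-E_j^f$. Choose the demand at $o$ so that all demands sum to zero.

The points of zero mismatch are exactly the feasible points of (3). By Theorem 3, this program can be solved to inverse-polynomial accuracy in time (4).

iii) *Exactness.* Written out slot by slot, (7) is a minimum-cost flow problem with integer data whenever $\Omega$ is an integer. Its optimum is then an integer, and is recovered by rounding an approximation. With $w=0$ and $\Omega=1$, the optimum is zero exactly when (3) is feasible.

Suppose that (3) is feasible, with optimum $\mathrm{OPT}$, and take $\Omega=\|w\|_1+1$. Let $f$ be the flow of any point of the program, with mismatch $s$. Let $f^\circ$ be a flow with zero mismatch. Decompose $f^\circ-f$ into cycles and simple paths that agree with its signs. The paths have total weight $\|s\|_1/2$. Adding them to $f$ removes the mismatch, respects the capacities and costs at most $\|w\|_1\|s\|_1/2$. Hence

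$$J\ge\mathrm{OPT}+\|s\|_1.$$

It follows that $J^*=\mathrm{OPT}$. Moreover, a point with $J\le J^*+\varepsilon$ has $\|s\|_1\le\varepsilon$ and $w^\top g\le\mathrm{OPT}+\varepsilon$.

Read the powers $u_j(t)$ from its encodings. They satisfy (1) exactly. The errors in the energy bounds and balance equations are bounded by the total mismatch. ∎

The two reliability measures of [1] are covered as follows.

**Corollary 1.** *Under the assumptions of Theorem 1, consider one area with $E_j^f=0$ and a net demand $d$ of either sign, where surplus may be spilled. The minimum unserved energy, and the largest number of initial slots that can be fully served, can be computed exactly in time $O(n^\alpha(N+TN^{1-1/k}))$.*

*Proof.* For each slot use a shedding arc from $o$, with capacity $\max\{d(t),0\}$ and unit cost. Use a spillage arc to $o$, with capacity $\max\{-d(t),0\}$ and zero cost. The optimum is the minimum unserved energy. For the second quantity, bisect on the number of initial shedding arcs that can be deleted while keeping feasibility. Apply Theorem 1 with $\alpha/2$ in each call. ∎

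## VI. Conclusions

On a uniform time grid with polynomially bounded integer data, feasibility and optimal cost for a lossless bidirectional fleet can be found exactly in subquadratic time. This holds with heterogeneous devices, availability windows, cross-charging and a transport network. The schedule is returned in compressed form and to inverse-polynomial accuracy.

The algorithm inherits the very large overheads of [11] and has not been implemented. We do not know whether the exponents for bidirectional devices can be lowered to one. Conversion losses in bidirectional devices and Kirchhoff's voltage law both break the flow structure used here, and are not covered.

## Appendix A. Proof of Lemma 2

i) *Cones.* Call the following $O(\ell^2)$ linear forms in $z$ *walls*:

$$\beta-\beta'+aP^c-bP^d,\qquad \beta,\beta'\in\{0,C,x,y\},\quad a,b\in\{0,\dots,\ell\},$$

together with $C-3\ell P^c$ and $C-3\ell P^d$. Let $\mathcal C(z)$ be the cone of all $z'$ such that $\phi(z')\ge0$ whenever $\phi$ or $-\phi$ is a wall and $\phi(z)\ge0$.

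Each coordinate is a wall up to sign, so $\mathcal C(z)$ lies in the nonnegative orthant of $\mathbb R^5$. Its members are in the regime of $z$. Write $z=\sum_\tau\lambda_\tau\zeta_\tau$ using at most five extreme rays of this cone.

ii) *Additivity.* In (5), the inclusions $\supseteq$ follow by adding constraints. Conversely, let $E$ be a vertex of $F_\ell(z)$.

Regard a power constraint as an edge between consecutive times. Regard an energy bound or endpoint equation as an edge from a time to a root. The tight constraints have full rank, so they contain a spanning tree, which we choose to include both endpoint equations. Removing the root divides the times into intervals. Each interval contains one time whose energy is fixed to some $\beta\in\{0,C,x,y\}$, and all its steps equal $P^c$ or $-P^d$.

Solving the tree equations gives a linear map $z'\mapsto E[z']$ with $E[z]=E$. Its entries have the form $\beta\pm(aP^c-bP^d)$. We check the remaining constraints.

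- The slack of an energy bound is a wall up to sign.
- The slack of a power limit inside an interval is $0$ or $P^c+P^d$.
- A step between two intervals equals $\beta'-\beta-aP^c+bP^d$ with $a+b\le\ell-1$. Both its slacks are walls up to sign.

All these slacks are nonnegative at $z$, and remain so on $\mathcal C(z)$. Hence $E[\zeta_\tau]\in F_\ell(\zeta_\tau)$ and $E=\sum_\tau\lambda_\tau E[\zeta_\tau]$. Convexity gives the first identity in (5), and each $\zeta_\tau$ is admissible. The second identity follows in the same way, without the endpoint equations.

iii) *Counting.* An extreme ray is determined by four independent walls that vanish on it. There are thus $O(\ell^8)$ rays over all $z$. By Cramer's rule they have integer generators with entries $O(\ell^4)$.

For $k\le3$, a ray with $P^c=P^d=0$ is determined by equalities among $0,C,x,y$, and there are $O(1)$ such rays. Scale any other ray so that $P^c,P^d\in\{0,1\}$. Join two of the symbols $0,C,x,y$ when a vanishing wall involves their difference.

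This graph is connected. Otherwise, shifting a component that does not contain $0$ would preserve all vanishing walls, contradicting extremality. Each edge fixes an integer difference of magnitude at most $\ell$, or fixes $C=3\ell$. So $C,x,y$ are integers in $[0,3\ell]$, giving $O(\ell^3)$ rays. For $k\le2$ we must have $C=3\ell$, giving $O(\ell^2)$ rays.

For $k=1$, trajectories are monotone, so the energy bounds follow from those at the endpoints. With $\theta$ and $x-y$ fixed, the sets $F_\ell$ are translates of one another. Replace each prototype with nonzero power by a convex combination of the two translates with $\min\{x,y\}=0$ and $\max\{x,y\}=C$. This preserves (5), uses at most ten terms and leaves $O(\ell)$ prototypes.

iv) *Computation.* Separating $z'$ from $\mathcal C(z)$ means finding a signed wall with $\phi(z)\ge0>\phi(z')$. This amounts to a constant number of integer programs in the two variables $a,b$, solvable in polynomial time [15].

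Given such a separation oracle, a rational point of a rational polytope can be written as a convex combination of affinely independent vertices in polynomial time [16, Theorem 6.5.11]. Apply this to the section of $\mathcal C(z)$ where the coordinates sum to one. By Cramer's rule, the coefficients have bit length linear in that of $z$ and $\ell$. ∎

## Appendix B. Proof of Lemma 4

We use the deterministic fully dynamic minimum-ratio cycle structure of [11, Section 3], with flows maintained by dynamic trees as in [9].

**Fact.** *Let a graph with $m$ arcs carry costs $w$, gradients $\tilde\gamma$ and lengths $\tilde L>0$, all with $O(\log m)$ bits. Write $\|\Delta\|=\sum_e\tilde L_e|\Delta_e|$. There is $\kappa=m^{-o(1)}\le1$ such that, for a given step size $\epsilon=m^{-o(1)}$, a flow $f$ can be stored under two kinds of operation.*

1. *Read $f_e$ or $w^\top f$, or update the gradient and length of one arc.*
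2. *Either certify that no nonzero signed circulation has $\tilde\gamma^\top\Delta\le-\|\Delta\|/4$, or add to $f$ a signed circulation with $\|\Delta\|\le\epsilon$ and $\tilde\gamma^\top\Delta\le-\kappa\epsilon$. Then report a set containing every arc whose flow has moved by more than $\epsilon/\tilde L_e$ since it was last updated or reported.*

*Any $t$ operations take time $(m+t)m^{o(1)}$. Any $t$ operations of the second kind report $t\,m^{o(1)}$ arcs in total.*

i) *The potential.* Delete arcs of zero capacity. Replace each trunk by a path with one arc per branch, and pair each branch $e$ with its own arc $e'$ of this path. Each constraint of a feasible 1-spread flow now reads $X_i\le1$, where

$$X_i=f_e/c_e\quad\text{(capacity)}\qquad\text{or}\qquad X_i=rf_e/f_{e'}\quad\text{(spread)}.$$

An arc occurs in at most two constraints.

Let $f^0$ equal $q\delta$ on the trunk path of a splitter with $q$ branches, and $\delta$ on all other arcs. Choose an inverse-polynomial $\delta$ so small that $f^0\le c$, $\|\partial f^0\|_1\le\eta$ and $|w^\top f^0|\le\eta$. Then every $X_i\le1$. We only add circulations to $f^0$. The imbalance therefore stays fixed, and splitters and trunk paths stay balanced.

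Set

$$W=\sum_e\Big(\ln\frac{4c_e}{\delta}+3\Big),\qquad p=\max\{6,\lceil\log_2 4W\rceil\},\qquad \lambda=\frac{4pW}{\Gamma},$$

$$\Psi(f)=\sum_i(X_i/4)^p,\qquad \Phi(f)=\lambda w^\top(f-f^0)+\sum_e\Big(\ln\frac{4c_e}{f_e}+\frac{\delta}{f_e}\Big)+\Psi(f).$$

Then $W=O(m\log m)$ and $\Phi(f^0)\le W$. Call $f>0$ *regular* if $\Phi(f)\le W$ and $\lambda w^\top(f-f^0)>-W$.

Since $\ln a\le a^p/2$ for $a>0$, the logarithmic terms sum to at least $-\Psi/2$. A regular flow therefore satisfies $\Phi>-W$ and $\Psi/2+\sum_e\delta/f_e\le2W$. In particular,

$$\Psi\le4W,\qquad X_i\le8,\qquad f_e\ge\delta/(2W). \tag{8}$$

ii) *A descent direction.* Put $\omega_i=p(X_i/4)^p$, $\gamma=\nabla\Phi(f)$ and

$$L_e=\frac1{f_e}\Big(1+\frac\delta{f_e}+\sum_{i\text{ involving }e}\omega_i\Big).$$

Let $f$ be regular, and suppose that $f^*$ is a feasible 1-spread circulation of cost at most $-\Gamma$. With $\rho_e=f_e^*/f_e$,

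$$\gamma^\top f^*+\tfrac13L^\top f^*=\lambda w^\top f^*-\tfrac23\sum_e\Big(1+\frac\delta{f_e}\Big)\rho_e+\sum_{\text{capacity}}\tfrac43\omega_i\rho_e+\sum_{\text{spread}}\omega_i\big(\tfrac43\rho_e-\tfrac23\rho_{e'}\big).$$

There are three cases for a constraint.

- If $X_i<2$, then $\omega_i\le p2^{-p}<1/8$, so its term is at most $\rho_e/6$. The sum over arcs absorbs all such terms.
- If $X_i\ge2$ for a spread constraint, then $\rho_e\le\rho_{e'}/X_i\le\rho_{e'}/2$, so its term is nonpositive.
- If $X_i\ge2$ for a capacity constraint, then $\rho_e\le1/2$, so its term is at most $2\omega_i/3$.

By (8), the right-hand side is at most $-4pW+\frac23p\Psi<0$. Thus

$$\gamma^\top f^*<-\tfrac13L^\top f^*. \tag{9}$$

iii) *The iteration.* Keep a reference flow $\tilde f$, initially $f^0$, and give the data structure the gradients and lengths at $\tilde f$. Repeat operation 2 while $\lambda w^\top(f-f^0)>-W$. When an arc is reported, reset $\tilde f$ to $f$ on that arc and its partner, if any, and update both.

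Since $\tilde L_e\ge1/\tilde f_e$, we have $|f_e-\tilde f_e|\le2\epsilon\tilde f_e$ along every step. The quantity $\gamma_e-\lambda w_e$ is a signed sum of monomials whose absolute values add up to $L_e$. In each monomial, the absolute values of the exponents sum to at most $2p+1$. Taking $\epsilon$ to be a small constant times $\kappa/p$ therefore gives

$$|\gamma_e-\tilde\gamma_e|\le\kappa\tilde L_e/20,\qquad |L_e-\tilde L_e|\le\kappa\tilde L_e/20 \tag{10}$$

along every step. By (8), all quantities are polynomially bounded. They can be rounded to $O(\log m)$ bits, lengths upwards, while keeping (10).

If $f^*$ exists, (9) and (10) give $\tilde\gamma^\top f^*\le-\|f^*\|/4$. A certificate from the data structure thus proves that it does not exist.

Otherwise, (10) shows that each step lowers $\Phi$ by at least $\kappa\epsilon/2$. So the flow stays regular until the stopping test is met. This happens within $4W/(\kappa\epsilon)+1=m^{1+o(1)}$ steps.

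The last flow has $w^\top(f-f^0)\le-\Gamma/(4p)$. It is one step from a regular flow, so all $X_i\le9$. Hence $f/9$ is 9-spread and within the capacities. Its imbalance is at most $\eta$, and its cost is at most $-\Gamma/(36p)+\eta$. ∎
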